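# Worst-Case Efficiency of Mann–Whitney Inference for the Area under the ROC Curve among Ranked Set Designs

Claude

*Autonomous unpublished manuscript*

**Summary.** The area under the ROC curve (AUC) is usually estimated from ranked set samples by the Mann–Whitney statistic. We determine how much could be gained by doing something else. The competitor may choose ranks sequentially, measure several units per set, and use any estimator. For every set size and every monotone concomitant ranking, the Mann–Whitney statistic with Neyman allocation has less than 5.4 times the best attainable asymptotic variance. Under perfect ranking the factor is at most 4, even if the competitor knows that the ranking is perfect. As the set size grows, the worst-case factor converges to $2+c^2\approx4.607$, and to $c^2\approx2.607$ under perfect ranking, where $c=\int\sqrt{\Phi(1-\Phi)}$. For a fixed regular population the factor converges to one. A two-stage empirical likelihood interval inherits these guarantees and remains valid under ranking errors.

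## 1 Introduction

The receiver operating characteristic (ROC) curve describes how well a continuous marker separates two groups. Write $X\sim F$ for the marker of a non-diseased subject and $Y\sim G$ for that of a diseased subject. The area under the curve (AUC) equals $\delta=P(X<Y)$ [1].

Ranked set sampling (RSS) [2] is designed for markers that are costly to measure. Subjects are drawn in sets, each set is ordered by a cheap concomitant, and only selected ranks are measured. The Mann–Whitney (MW) statistic for such data was studied by Bohn and Wolfe [3] and by Sengupta and Mukhuti [4]. Moon, Wang and Lim [5] built empirical likelihood (EL) intervals around it, extending the method of Qin and Zhou [6]. Their simulations show that unequal allocation can shorten the intervals, and they suggest that nonparametric maximum likelihood could bring a further gain.

Several routes to such a gain are available. First, under perfect ranking the rank strata are all determined by one distribution function. The nonparametric maximum likelihood estimator (NPMLE) of Kvam and Samaniego [7] exploits this, and Huang [8] proved its efficiency for balanced samples. Second, measurements can be concentrated on a few informative ranks [9], or reallocated after an initial sample [10]. Lastly, several units can be measured in the same set [11].

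Existing efficiency bounds do not say how much these devices can achieve together. The bound $(n+1)/2$ of Takahasi and Wakimoto [12], for set size $n$, compares the balanced RSS mean with simple random sampling (SRS). The closest work is that of Dümbgen and Zamanzade [13], who compare three estimators of a distribution function under a common allocation. They show that the stratified estimator can be arbitrarily worse than a likelihood estimator, and that a moment estimator is within a factor $(n+n^{-1}+2)/4$ of the latter. We know of no earlier comparison with the optimum over designs and estimators that is uniform in the set size.

This paper provides that comparison. We show that the stratified MW statistic, once it has its own Neyman allocation, is within an absolute constant of the optimum at every population with a monotone ranking. We also find the exact worst-case constant for large sets. The result is in the spirit of the Hodges–Lehmann bound for the Wilcoxon test [14], except that the competitor chooses both the estimator and the design.

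Section 2 describes the designs, states the efficiency theorems and constructs the EL interval. Section 3 presents the least favorable populations, and Section 4 discusses the scope of the results. All proofs are in Appendix A.

## 2 Methods

### 2.1 Ranked Set Designs

Non-diseased and diseased units are pairs $(U,X)\sim P_X$ and $(U,Y)\sim P_Y$, where $U$ is a continuous concomitant. We write $P=(P_X,P_Y)$ and fix the scale of $U$ so that it is uniform on $(0,1)$ under $P$. Throughout, $F$ and $G$ are continuous and $0<\delta<1$. A set consists of $m$ independent non-diseased units or $n$ independent diseased units, ranked by $U$.

Put $Z=G(X)$ in the non-diseased group and $Z=F(Y)$ in the diseased group. We call the rankings *monotone* if $\mu(u)=E(Z\mid U=u)$ is monotone in each group. Reversing ranks if necessary, we take $\mu$ nondecreasing. The rankings are *perfect* if each marker is an increasing function of its concomitant. Rankings are monotone whenever the marker is stochastically monotone in the concomitant. This covers perfect ranking and the additive normal error model of Dell and Clutter [15], which is used in [5].

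A *design* with budget $N$ proceeds in steps. At each step it chooses a group and a nonempty set $A$ of ranks, using all earlier data and any randomization. It then draws a fresh set and observes the marker and the concomitant of the units with ranks in $A$. The step costs $|A|$, and the total cost is at most $N$. This class contains SRS, balanced and unbalanced RSS, judgment post-stratification, designs with several measurements per set, and sequential mixtures of these.

Classical RSS uses only singletons $A$. Index its $m+n$ rank strata by $j$, and let $\omega_j$ be $1/m$ or $1/n$ according to the group. Let $\sigma_j$ be the standard deviation of $Z$ in stratum $j$, and let $N_j$ be the number of measurements there. The MW statistic is $\widehat\delta=\int\widehat F\,d\widehat G$, where $\widehat F$ and $\widehat G$ are equally weighted averages of the stratum empirical distributions. Its first-order variance is $\sum_j\omega_j^2\sigma_j^2/N_j$. The Neyman allocation $N_j\propto\omega_j\sigma_j$ reduces this to $V_{MW}/N$, where

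$$V_{MW}=(\bar\sigma_X+\bar\sigma_Y)^2$$

and $\bar\sigma_X,\bar\sigma_Y$ are the averages of $\sigma_j$ within the two groups.

### 2.2 The Best Attainable Variance

Let $\mathcal B_\varepsilon$ be the set of pairs $Q=(Q_X,Q_Y)$ whose densities with respect to $P_X$ and $P_Y$ lie in $[1-\varepsilon,1+\varepsilon]$. Our benchmark is the local minimax variance

$$V^*=\lim_{\varepsilon\downarrow0}\ \liminf_{N\to\infty}\ \inf_{\text{design},\,\widetilde\delta}\ \sup_{Q\in\mathcal B_\varepsilon}N\,E_Q\{\widetilde\delta-\delta(Q)\}^2 .$$

The design and the estimator $\widetilde\delta$ may depend on $P$. If $P$ is perfectly ranked, so is every $Q\in\mathcal B_\varepsilon$. The benchmark therefore admits procedures, such as the NPMLE, that rely on perfect ranking.

Consider one group, with set size $n$ and units $W_1,\dots,W_n$. Let $W_{[r]}$ be the unit of rank $r$. For a square-integrable function $h$ of a unit with $Eh=0$, define

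$$L_Ah=E\Big[\sum_{i=1}^nh(W_i)\ \Big|\ W_{[r]},\,r\in A\Big],\qquad I_A(h)=E(L_Ah)^2,$$

$$\|h\|^2=\max_A\frac{I_A(h)}{|A|},\qquad \nu=\sup\{E(Zh):\|h\|\le1\}.$$

Thus $\|h\|^2$ is the largest Fisher information per measurement in the direction $h$. Let $\nu_X,\nu_Y$ be the values of $\nu$ in the two groups, and let $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.

**Theorem 1.** *We have $V^*=(\nu_X+\nu_Y)^2$. Moreover, suppose that intervals $CI_N$ from some sequence of designs have asymptotic coverage at least $1-\alpha$, uniformly over some $\mathcal B_\varepsilon$. If $P(\sqrt N\,|CI_N|\le L)\to1$, then $L\ge2z_{\alpha/2}\sqrt{V^*}$.*

This characterization is a form of Elfving's duality [16]. Its lower bound uses the argument that Armstrong [17] developed for sequential treatment assignment.

### 2.3 Efficiency of the Mann–Whitney Statistic

The elementary bound is $V_{MW}\le\max(m,n)V^*$; see (4) below. The first main result removes the dependence on the set sizes.

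**Theorem 2.** *For all $m,n$ and every population with monotone rankings,*

$$V^*\le V_{MW}\le\Big(2+\frac{5e}{4}\Big)V^*<5.4\,V^* .$$

*If the rankings are perfect, then $V_{MW}\le4V^*$.*

The second main result gives the exact constants for large sets. Let

$$c=\int_{-\infty}^{\infty}\sqrt{\Phi(z)\{1-\Phi(z)\}}\,dz\approx1.6147 .$$

**Theorem 3.** *Let $m=n$ and fix any $\delta\in(0,1)$. With suprema taken over populations whose AUC is $\delta$,*

$$\lim_{n\to\infty}\ \sup_{\text{monotone rankings}}\frac{V_{MW}}{V^*}=2+c^2,\qquad\lim_{n\to\infty}\ \sup_{\text{perfect rankings}}\frac{V_{MW}}{V^*}=c^2 .$$

For a fixed regular population the loss disappears. In each group put $\tau(u)=\operatorname{sd}(Z\mid U=u)$ and $\bar\tau=\int_0^1\tau$.

**Theorem 4.** *Fix a population with monotone rankings, and let $m=n\to\infty$.*

*(i) Both $V_{MW}$ and $V^*$ converge to $(\bar\tau_X+\bar\tau_Y)^2$. Hence $V_{MW}/V^*\to1$ if $\bar\tau_X+\bar\tau_Y>0$.*

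*(ii) If the rankings are perfect and $F,G$ are mutually absolutely continuous, then both $nV_{MW}$ and $nV^*$ converge to*

$$\Big\{\int\sqrt{G(1-G)}\,dF+\int\sqrt{F(1-F)}\,dG\Big\}^2>0 .$$

### 2.4 Empirical Likelihood Method with Estimated Allocation

The variance $V_{MW}$ can be attained without knowing $P$. Take a pilot of $N_0=\lceil N^{2/3}\rceil$ measurements in each stratum. Estimate the values of $Z$ from the pilot distribution functions, and let $\widetilde\sigma_j$ be their standard deviation in stratum $j$. Let $\widetilde\pi_j\propto\omega_j\widetilde\sigma_j$ sum to one, with equal values if all $\widetilde\sigma_j$ vanish. Then draw a second sample with

$$N_j=N_0+\lfloor\{N-2(m+n)N_0\}\widetilde\pi_j\rfloor .$$

Compute $\widehat F,\widehat G,\widehat\delta$ from the second sample. For unit $i$ of stratum $j$, let $\widehat V_{ji}$ be $\widehat F(Y)$ or $1-\widehat G(X)$ according to its group. Define

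$$l(\theta)=-2\sup\Big\{\sum_{j,i}\log(N_jp_{ji}):\ p_{ji}>0,\ \sum_ip_{ji}=1\text{ for all }j,\ \sum_{j,i}\omega_jp_{ji}\widehat V_{ji}=\widehat\delta+\theta\Big\},$$

$$CI_N=\{\theta:l(\theta)\le z_{\alpha/2}^2\}.\tag{1}$$

The ingredients are standard: stratum-wise constraints as in [10], and a linearized constraint as in jackknife EL [18]. The construction treats the groups symmetrically and needs no scale factor. Its validity requires only *consistent* rankings, meaning that the stratum distributions average to $F$ and $G$.

**Theorem 5.** *Fix $m,n$, and assume that the rankings are consistent and $V_{MW}>0$. As $N\to\infty$,*

$$l(\delta)\xrightarrow{D}\chi_1^2,\qquad\sqrt N\,|CI_N|-2z_{\alpha/2}\sqrt{V_{MW}}\xrightarrow{p}0 .$$

*The same holds along any sequence of such populations with $V_{MW}$ bounded away from zero.*

By Theorems 1, 2 and 5, under monotone rankings the interval (1) is asymptotically at most $2.33$ times as long as any competitor covered by Theorem 1. Under perfect ranking it is at most twice as long.

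## 3 Least Favorable Populations

For $t\in(0,1)$, put $w=\sqrt{t(1-t)/n}$. This is the scale on which an order statistic near $t$ fluctuates.

### 3.1 Perfect Ranking

Let $t=1-\delta$ and

$$X=1+U,\qquad Y=U+2\cdot1\{U>t\}.\tag{2}$$

Then $G(X)$ is constant and $F(Y)=1\{U>t\}$. The proof of Theorem 3 shows that $V_{MW}\sim c^2w^2$ and $V^*\sim w^2$. Asymptotically, the best design extracts as much from each measurement as the sample proportion extracts from a fully measured set.

This example also shows why the allocation and the monotonicity matter. By the central limit theorem, $n^{-1}\sum_r\sigma_r^2$ is of order $n^{-1/2}$, so the balanced MW statistic loses an unbounded factor. If the indicator in (2) is replaced by $1\{t<U\le t+w\}$, the ranking is not monotone. Then $\bar\sigma_Y$ is still at least of order $w$, while Lemma 5 below gives $\nu_Y=o(w)$. Hence monotonicity cannot be dropped from Theorem 2.

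### 3.2 Imperfect Ranking

Fix a small $\eta>0$, and choose $t$ with $(1-\eta)(1-t)=\delta$. Let

$$X=1+U+2\cdot1\{U>1-\eta\},\qquad Y=U+2\Lambda .\tag{3}$$

Here $\Lambda=1\{U>t\}$, except when $U$ lies in one of the narrow windows

$$\Omega_j=[t+jdw,\ t+(jd+\rho)w],\qquad j=1,\dots,M,$$

where $0<\rho<d$. In a window, $\Lambda$ equals $0$ with probability $\eta$ and $2$ with probability $1-\eta$.

The values $\Lambda=0,1,2$ give $F(Y)=0,\,1-\eta,\,1$. Thus $\mu(u)=(1-\eta)1\{u>t\}$ in the diseased group, the rankings are monotone, and the AUC is $\delta$. Neyman allocation pays separately for the jump and for the ranking errors. The best design learns about both from the same measurements, so the two losses add.

## 4 Discussion

Theorems 2–4 bound the gain that Moon, Wang and Lim [5] hoped to obtain from the NPMLE, and the gain from every other procedure in the class of Section 2.1. Choosing the allocation can improve the MW variance by an unbounded factor. After that, only a constant factor remains, and it tends to one for regular populations and large sets.

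The proof of Theorem 2 treats one group at a time and uses only that $Z$ is bounded with monotone regression on $U$. It therefore also applies to proportions and bounded means with that property.

The results have some limitations. They are first order in $N$, and the limit in $N$ precedes any limit in the set size. For sets of size at most five, or four under perfect ranking, Theorem 2 does not improve the elementary bound. The supremum of $V_{MW}/V^*$ over all finite set sizes and monotone rankings lies between $2+c^2$ and $2+5e/4$, and we have not determined it. Finally, the designs considered do not record the concomitant values of unmeasured units or choose ranks sequentially within one set, and ranking is treated as free.

## Appendix A: Proof of Theorems

Unless both groups are mentioned, we work in one group with set size $n$. Let $\beta_r$ and $B_r$ be the density and distribution function of the uniform order statistic $U_{(r)}$, so that $\sum_r\beta_r=n$. Expectation in stratum $r$ is $E_rf=E\{\beta_r(U)f\}$, and $I_r=I_{\{r\}}$. We write $\phi$ for the standard normal density.

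By Jensen's inequality $I_A(h)\le nEh^2$, with equality when $A$ contains all ranks. Hence $Eh^2\le\|h\|^2\le nEh^2$. Also,

$$E(Zh)=\frac1n\sum_r\operatorname{Cov}(Z_{[r]},L_{\{r\}}h)\le\bar\sigma\|h\| .$$

Taking $h=Z-EZ$ for the lower bound, we obtain

$$\operatorname{sd}(Z)/\sqrt n\le\nu\le\bar\sigma\le\operatorname{sd}(Z).\tag{4}$$

Next choose $x$ with $F(x)=\delta/2$. If $G(x)\ge(1-\delta)/2$, then $\operatorname{Var}F(Y)\ge\delta^2(1-\delta)/8$. Otherwise $\operatorname{Var}G(X)\ge\delta(1-\delta)^2/8$. Therefore

$$\nu_X+\nu_Y\ge\frac{\delta(1-\delta)}{\sqrt{8\max(m,n)}}>0.\tag{5}$$

For a direction $h$, put $k(u)=E(h\mid U=u)$ and $H(u)=\int_u^1k$. Let $\bar k(u,v)$ be the average of $k$ over $(u,v)$. Define

$$D_r(H)=E_r\Big[H'(U)^2+(r-1)\frac{H(U)^2}{U^2}+(n-r)\frac{H(U)^2}{(1-U)^2}\Big].$$

**Lemma 1.** *Let $A=\{r_1<\dots<r_q\}$, and set $r_0=0$, $r_{q+1}=n+1$, $U_{(0)}=0$, $U_{(n+1)}=1$. Then*

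$$I_A(h)=\sum_{r\in A}E_rh^2+\sum_{j=0}^q(r_{j+1}-r_j-1)\,E\,\bar k(U_{(r_j)},U_{(r_{j+1})})^2.\tag{6}$$

*In particular, $I_r(h)=E_r\{h-k(U)\}^2+D_r(H)$. If $k$ is nondecreasing, then $\|h\|^2=\max_rI_r(h)$.*

*Proof.* First let $h$ be bounded. Under the law $(1+\theta h)P$, the likelihood ratio of the observed units is

$$\prod_{r\in A}\{1+\theta h(W_{[r]})\}\prod_{j=0}^q\{1+\theta\bar k(U_{(r_j)},U_{(r_{j+1})})\}^{r_{j+1}-r_j-1}=\prod_{i=1}^n(1+\theta\zeta_i),\tag{7}$$

where the $\zeta_i$ list the coefficients with multiplicity and $\sum_i\zeta_i=L_Ah$. The product has mean one for all small $\theta$, so its $\theta^2$ coefficient has mean zero. Thus $E(\sum\zeta_i)^2=E\sum\zeta_i^2$, which is (6). Both sides of (6) are nonnegative quadratic forms bounded by $nEh^2$, so the identity extends to square-integrable $h$.

Now let $k$ be nondecreasing, and let $r<s$ be consecutive elements of $A$. Then

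$$\bar k(0,U_{(s)})\le\bar k(U_{(r)},U_{(s)})\le\bar k(U_{(r)},1),$$

and consequently

$$(s-r-1)\bar k(U_{(r)},U_{(s)})^2\le(s-1)\bar k(0,U_{(s)})^2+(n-r)\bar k(U_{(r)},1)^2 .$$

The right side consists of the left gap term of $I_s$ and the right gap term of $I_r$. Summing over gaps gives $I_A\le\sum_{r\in A}I_r$. ∎

**Proof of Theorem 1.** *Lower bound.* Bounded directions are dense. By (5), we may therefore choose bounded $h_X,h_Y$ of norm at most one such that

$$\gamma=E\{G(X)h_X\}+E\{F(Y)h_Y\}$$

is positive and arbitrarily close to $\nu_X+\nu_Y$. Let $Q_\theta$ have densities $1-\theta h_X/\sqrt N$ and $1+\theta h_Y/\sqrt N$. Then $\sqrt N\{\delta(Q_\theta)-\delta\}\to\theta\gamma$.

For any design, let $J_N$ be $N^{-1}$ times the sum of $I_A(h)$ over its steps, where $h$ is $h_X$ or $h_Y$ as appropriate. The budget gives $J_N\le1$. After the design stops, add fully measured sets from a group with $h\ne0$ until $J_N\ge1$. This takes $O(N)$ steps and makes $J_N=1+O(1/N)$. A lower bound for the enlarged experiment also holds for the original one.

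The step scores are bounded martingale differences with conditional variances $I_A(h)$. By Lemma 1, $\sum_i\zeta_i^2-I_A(h)$ is also a bounded martingale difference. Expanding the logarithm of (7) and applying the martingale central limit theorem, we find that the log likelihood ratio is

$$\theta\Delta_N-\theta^2/2+o_p(1),\qquad\Delta_N\xrightarrow{D}\xi\sim N(0,1).$$

Under this expansion, the local asymptotic minimax theorem [19, Theorem 3.11.5] states that

$$\sup_{T\text{ finite}}\liminf_N\max_{\theta\in T}E_{Q_\theta}\,\ell\big(\sqrt N\{\widetilde\delta-\delta(Q_\theta)\}\big)\ge E\,\ell(\gamma\xi)$$

for all estimators and every loss $\ell\ge0$ with closed, convex, symmetric sublevel sets. Each $Q_\theta$ eventually lies in $\mathcal B_\varepsilon$, so squared loss gives $V^*\ge\gamma^2$.

For the interval statement, take the midpoint as estimator and $\ell(x)=1\{|x|>L/2\}$. Coverage and contiguity bound the left side by $\alpha$. Hence $L\ge2z_{\alpha/2}\gamma$.

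*Upper bound.* The map $h\mapsto(L_Ah)_A$ is an isometry into a product of mean-zero $L^2$ spaces with norm $\max_A\{Ef_A^2/|A|\}^{1/2}$. By the Hahn–Banach theorem, there are mean-zero statistics $T_A$ of $(W_{[r]})_{r\in A}$ with

$$E(Zh)=\sum_AE(T_AL_Ah)\ \text{ for all }h,\qquad\sum_A\sqrt{|A|}\,\operatorname{sd}(T_A)=\nu .\tag{8}$$

Fix $\eta\in(0,1)$. In each group, estimate $E_QT_A$ for each nonzero $T_A$ by its average over

$$\Big\lfloor\frac{(1-\eta)N\operatorname{sd}(T_A)}{\sqrt{|A|}\,(\nu_X+\nu_Y)}\Big\rfloor$$

sets. This costs at most $(1-\eta)N$. Uniformly over $\mathcal B_\varepsilon$, the variances of these averages sum to at most

$$(1+o(1))(1+\varepsilon)^{m+n}\frac{(\nu_X+\nu_Y)^2}{(1-\eta)N}.$$

It remains to estimate the $Q$-mean of

$$\psi=\frac1{mn}\sum_{i,r}1\{X_i<Y_r\}-\delta(P)-\sum_AT_A^Y+\sum_AT_A^X .$$

This is a square-integrable kernel, symmetric in $m$ non-diseased units and in $n$ diseased units. By (8), its conditional expectation given any one unit vanishes under $P$. Since likelihood ratios are $1+O(\varepsilon)$, these conditional expectations have variance $O(\varepsilon^2)$ under $Q\in\mathcal B_\varepsilon$.

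Spend the remaining $\eta N$ measurements on simple random samples of equal size, and form the two-sample U-statistic with kernel $\psi$. By Hoeffding's variance formula, its variance is $O\{\varepsilon^2/(\eta N)+(\eta N)^{-2}\}$, uniformly over $\mathcal B_\varepsilon$. Combining the independent parts gives an unbiased estimator of $\delta(Q)$. Letting $N\to\infty$, then $\varepsilon\to0$, then $\eta\to0$ proves $V^*\le(\nu_X+\nu_Y)^2$. ∎

For $n\ge2$, put

$$b_r=\sqrt{B_r(1-B_r)},\qquad e_n=\Big(\frac n{n-1}\Big)^{n-1},\qquad\lambda^2=\tfrac49(e^{3/2}-1)<1.5475 .$$

**Lemma 2.** *For $0<u<1$:*

*(i) $\sum_{r=1}^nb_r(u)\le\sqrt{e_n\,nu(1-u)}$;*

*(ii) $\sum_{r=2}^nb_r(u)\le\lambda nu$;*

*(iii) $\sum_{r=1}^nb_r(u)/\sqrt{nu(1-u)}\to c$ whenever $nu(1-u)\to\infty$.*

*Proof.* Let $S$ be binomial$(n,u)$, so that $B_r(u)=P(S\ge r)$. For $z>1$,

$$\sum_{r\ge1}z^{r-1}P(S\ge r)=\frac{Ez^S-1}{z-1},\qquad\sum_{r\ge1}z^{1-r}P(S<r)=\frac{z\,Ez^{-S}}{z-1}.$$

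With $y=(z-1)^2/z$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_rb_r\Big)^2\le\frac{Ez^S\,Ez^{-S}}{y}=\frac{\{1+u(1-u)y\}^n}{y}.$$

Choosing $u(1-u)y=1/(n-1)$ proves (i).

Using $1-B_r\le1$ and $\sum_{r\ge2}z^{1-r}=1/(z-1)$ instead gives $(\sum_{r\ge2}b_r)^2\le(Ez^S-1)/(z-1)^2$. For $z=1+3/(2nu)$ we have $Ez^S\le e^{3/2}$, which proves (ii).

The ratio in (iii) equals $\int\sqrt{\Psi(1-\Psi)}$, where $\Psi$ is the distribution function of the standardized $S$. The central limit theorem gives $\Psi\to\Phi$, and Bernstein's inequality supplies an integrable dominating function. ∎

**Lemma 3.** *If $E_sa_s^2\le1$ for all $s$ and $h_0=n^{-1}\sum_s\beta_s(U)a_s$, then $E_rh_0^2\le2-1/n$ for every $r$.*

*Proof.* Put $K_{rs}=n^{-1}\int\beta_r\beta_s$, so that $\sum_sK_{rs}=1$. The function $\beta_r\beta_s/(nK_{rs})$ is the density of the $(r+s-1)$th order statistic of $2n-1$ uniform variables. The densities of all $2n-1$ order statistics sum to $2n-1$. Hence, by Cauchy–Schwarz,

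$$\beta_rh_0^2\le\Big(\sum_s\frac{\beta_r\beta_s}{n^2K_{rs}}\Big)\Big(\sum_sK_{rs}\beta_sa_s^2\Big)\le\frac{2n-1}{n}\sum_sK_{rs}\beta_sa_s^2 .$$

Taking expectations finishes the proof. ∎

We will use the beta moments

$$E_r\frac{1-U}{U}=\frac{n-r+1}{r-1}\quad(r>1),\qquad E_r\frac{U}{1-U}=\frac r{n-r}\quad(r<n).\tag{9}$$

We also use the fact that a concave $H$ with $H(0)=H(1)=0$ satisfies

$$-H(u)/(1-u)\le H'(u)\le H(u)/u.\tag{10}$$

**Lemma 4.** *Let $H$ be concave and Lipschitz, with $0\le H\le\bar H$, where $\bar H(u)=\sqrt{e_nu(1-u)/n}$. If $n\ge4$ and $1<r<n$, then $D_r(H)\le5e/4$.*

*Proof.* Let $\psi=\bar H-H\ge0$, and let $D_r(\cdot,\cdot)$ be the bilinear form of $D_r$. We have $\beta_r'/\beta_r=(r-1)/u-(n-r)/(1-u)$. Integration by parts gives

$$D_r(H,\psi)=\int\psi\beta_r\,d(-H')+\int\psi\beta_r\Big\{\frac{r-1}{u}\Big(\frac Hu-H'\Big)+\frac{n-r}{1-u}\Big(\frac H{1-u}+H'\Big)\Big\}du .$$

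This is nonnegative by concavity and (10), so $D_r(H)\le D_r(H+\psi)=D_r(\bar H)$. By (9),

$$D_r(\bar H)=e_n\Big\{1+\frac{n-1}{4(r-1)(n-r)}\Big\}\le\frac54e_n\Big\{1+\frac1{5(n-2)}\Big\}.$$

Finally, $\log e_n=1-\sum_{j\ge1}n^{-j}/\{j(j+1)\}\le1-1/(2n)$, and $5(n-2)\ge2n$ for $n\ge4$. ∎

**Proof of Theorem 2.** The inequality $V^*\le V_{MW}$ follows from (4) and Theorem 1. For the upper bounds, it suffices to bound $\bar\sigma^2$ by the stated multiple of $\nu^2$ in each group. By (4) we may assume that $n\ge4$ and that $Z$ is not constant. Then every $\sigma_s$ is positive, since $\beta_s>0$ on $(0,1)$.

*Step 1: the direction.* Put

$$a_s=\frac{Z-E_sZ}{\sigma_s},\qquad h_0=\frac1n\sum_s\beta_s(U)a_s,$$

and let $k_0,H_0$ correspond to $h_0$. Then $h_0$ is bounded, $Eh_0=0$ and $E(Zh_0)=\bar\sigma$. By Cauchy–Schwarz and Lemma 2(i),

$$H_0(u)=\frac1n\sum_sE_s[a_s1\{U>u\}]\le\frac1n\sum_sb_s(u)\le\bar H(u).\tag{11}$$

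Let $H$ be the least concave majorant of $H_0$. It is Lipschitz, and $0\le H\le\bar H$ because $\bar H$ is concave. Set

$$k=-H',\qquad h=h_0-k_0(U)+k(U).$$

Since $\mu$ is nondecreasing,

$$E(Zh)-E(Zh_0)=\int(H-H_0)\,d\mu\ge0,$$

and so $\bar\sigma\le\nu\|h\|$. Since $k$ is nondecreasing, Lemmas 1 and 3 give

$$\|h\|^2=\max_rI_r(h),\qquad I_r(h)\le2-E_rk_0^2+D_r(H).\tag{12}$$

Under perfect ranking $h_0=k_0(U)$, and then $I_r(h)=D_r(H)$. Lemma 4 now settles the ranks $1<r<n$ in both cases. By the symmetry $(U,Z)\mapsto(1-U,1-Z)$, only $r=1$ remains.

*Step 2: the extreme rank.* On each component of $\{H>H_0\}$, the function $k$ is the average of $k_0$. Elsewhere $k=k_0$ almost everywhere. Apply Jensen's inequality to the components contained in $(0,y)$, and bound the possible last incomplete component directly. This gives, for almost every $y$,

$$\int_0^yk^2\le\int_0^yk_0^2+y\,k(y)^2 .$$

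By (10) and $H\le\bar H$,

$$y\,k(y)^2\le\frac{e_n}{n}\Big(1-y+\frac{y^2}{1-y}\Big).$$

Integrating against $-\beta_1'(y)=n(n-1)(1-y)^{n-2}$ yields

$$E_1k^2\le E_1k_0^2+\frac{e_n}{n}\Big(n-1+\frac2{n-2}\Big).$$

The remaining term of $D_1(H)$ is at most $e_n/n$ by (9). Thus (12) gives

$$I_1(h)\le2+e_n\Big\{1+\frac2{n(n-2)}\Big\}\le2+\frac{5e}4 .$$

*Step 3: the extreme rank under perfect ranking.* By (4) we may assume $n\ge5$. Now $a_1$ is a nondecreasing function of $U$, so its negative part $a^-$ is nonincreasing. The function

$$\widetilde H(u)=\lambda u+\frac1n\int_0^ua^-\beta_1$$

is concave and nondecreasing. The $s=1$ term of (11) equals $-n^{-1}\int_0^ua_1\beta_1$, so Lemma 2(ii) gives $\widetilde H\ge H_0$. Hence $\widetilde H$ also dominates $H$ and its running maximum $H_+$.

The function $\beta_1H_+'$ is nonincreasing and vanishes at $1$, while $\widetilde H-H_+$ is nonnegative and vanishes at $0$. Integration by parts gives $E_1\{H_+'(\widetilde H'-H_+')\}\ge0$. Since $\beta_1\le n$, it follows that

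$$E_1(H_+')^2\le E_1(\widetilde H')^2\le E_1(\lambda+a^-)^2 .$$

Let $v=E_1(a^-)^2$, and let $p$ be the probability of $a_1<0$ in stratum 1. The positive and negative parts of $a_1$ have equal means, so

$$(E_1a^-)^2\le\min\{pv,(1-p)(1-v)\}\le v(1-v).$$

Therefore

$$E_1(H_+')^2\le\lambda^2+v+2\lambda\sqrt{v(1-v)}\le\lambda^2+\tfrac12+\sqrt{\lambda^2+\tfrac14}<3.389 .$$

Where $H'<0$ we use (10). The rest of $D_1(H)$ is then at most

$$nE_1\frac{H^2}{(1-U)^2}\le\frac{e_n}{n-1}<0.611,$$

because $e_5/4<0.611$ and $e/5<0.611$. Thus $D_1(H)<4$. ∎

For the next lemma, fix $t\in(0,1)$, let $w=\sqrt{t(1-t)/n}$, and put $r(z)=\lfloor n(t+wz)\rfloor$. Stirling's formula gives

$$w\beta_{r(z)}(t+wx)\to\phi(x-z)\quad\text{locally uniformly in }x.\tag{13}$$

**Lemma 5.** *For each set size $n$, let $h_n$ be a direction with $\|h_n\|\le1$, at a population that may depend on $n$. Every subsequence has a further subsequence along which, for some constant $\gamma\in[-1,1]$,*

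$$H_n(t+wx)/w\to\gamma\ \text{ locally uniformly in }x,\qquad\limsup E_{r(z)}h_n^2\le1-\gamma^2\ \text{ for every }z .$$

*Proof.* Put $f_n(x)=H_n(t+wx)/w$. For $u=t+wx$ and $r=r(z)$,

$$w^2\Big\{\frac{r-1}{u^2}+\frac{n-r}{(1-u)^2}\Big\}\to1\quad\text{locally uniformly in }x.\tag{14}$$

By (13) and (14), the bound $D_{r(0)}(H_n)\le1$ keeps $\int(f_n'^2+f_n^2)$ bounded on each compact interval. The Arzelà–Ascoli theorem gives a subsequence converging locally uniformly to a continuous function $f$.

Fix $z>0$ and apply (6) to $A=\{r(0),r(z)\}$. Since $I_A(h_n)\le2$,

$$E\,\bar k_n(U_{(r(0))},U_{(r(z))})^2\le\frac2{r(z)-r(0)-1}\to0 .$$

On the other hand, $(U_{(r(0))}-t)/w$ converges in distribution to $\xi\sim N(0,1)$. The spacing $U_{(r(z))}-U_{(r(0))}$ has a beta distribution, and its mean and variance show that it equals $w\{z+o_p(1)\}$. Hence the gap average converges in distribution to $\{f(\xi)-f(\xi+z)\}/z$.

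This limit must be zero for every $z>0$, so $f$ is a constant $\gamma$. By (13), (14) and Fatou's lemma, the two gap terms of $I_{r(z)}(h_n)$ together have lower limit at least $\gamma^2$, for every real $z$. Since $I_{r(z)}(h_n)\le1$, the remaining claims follow. ∎

**Proof of Theorem 3.** *Upper bounds.* Fix $\epsilon>0$. We claim that there is an integer $R$ such that, for all $n>2R$ and all $u$,

$$\frac1n\sum_{R<s\le n-R}b_s(u)\le\min\Big\{(c+\epsilon)\sqrt{\frac{u(1-u)}n},\ \epsilon u,\ \epsilon(1-u)\Big\}.\tag{15}$$

By symmetry take $u\le1/2$, and put $x=nu$. Lemma 2(i) and (iii) give (15) whenever $x$ exceeds some $x_0$ that does not depend on $R$. For $x\le x_0$, the bound $B_s\le x^s/s!$ gives

$$\sum_{s>R}b_s\le x\sum_{s>R}\frac{x_0^{s/2-1}}{\sqrt{s!}}\le x\min(\epsilon,x_0^{-1/2})$$

once $R$ is large. The right side is at most $\min(\epsilon x,\sqrt x)$, and $\sqrt x\le c\sqrt{nu(1-u)}$ because $c>\sqrt2$. This proves (15).

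Repeat Step 1 of the proof of Theorem 2, setting $a_s=0$ outside $R<s\le n-R$. Since $\sigma_s\le1/2$, the resulting direction has $E(Zh)\ge\bar\sigma-R/n$. The right side of (15) is concave, so it dominates $H$. Hence $|H'|\le\epsilon$ by (10), and (9) gives

$$D_r(H)\le\kappa_n:=\epsilon^2+(c+\epsilon)^2(n+1)/n\qquad(1\le r\le n).$$

By (12), $\bar\sigma\le\sqrt{2+\kappa_n}\,\nu+R/n$. Under perfect ranking, $\bar\sigma\le\sqrt{\kappa_n}\,\nu+R/n$. These inequalities are trivial when $Z$ is constant. Add them for the two groups. By (5), the term $2R/n$ is negligible relative to $\nu_X+\nu_Y$, uniformly over populations with AUC $\delta$. Letting $n\to\infty$ and then $\epsilon\to0$ proves both upper bounds.

*Lower bound for perfect ranking.* In population (2), $\bar\sigma_X=\nu_X=0$. Lemma 2(iii) gives $\bar\sigma_Y=n^{-1}\sum_rb_r(t)\sim cw$. Since $E(Zh)=H(t)$, Lemma 5 gives $\limsup\nu_Y/w\le1$, and (4) gives $\nu_Y\ge w$. Thus $V_{MW}/V^*\to c^2$.

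*Lower bound for monotone ranking.* In population (3), put $a=1-\eta$, $v=\eta(1-\eta)$ and $\kappa=\sqrt2\,a/c$. Choose $\rho$ so that $M^2v\rho=\kappa^2\phi(0)$. Keep $\eta,M,d$ fixed as $n\to\infty$.

In the non-diseased group, $Z$ has a single jump of size at most one, at $1-\eta$. So $\nu_X\le\bar\sigma_X\le\sqrt{e\eta/n}$ by Lemma 2(i).

In the diseased group, the conditional variance formula and (13) give

$$\sigma_{r(z)}^2\to a^2\Phi(z)\{1-\Phi(z)\}+v\sum_{j=1}^M\int_0^\rho\phi(jd+y-z)\,dy .$$

We have $\bar\sigma_Y/w=\int\sigma_{r(z)}\,dz$, with $\sigma_r=0$ outside $1\le r\le n$. Apply Fatou's lemma, and keep one summand on each interval of length $d$ centered at $0,d,\dots,Md$. This gives

$$\liminf\frac{\bar\sigma_Y}{w}\ge a\int_{-d/2}^{d/2}\sqrt{\Phi(1-\Phi)}+\kappa\sqrt{\phi(0)}\int_{-d/2}^{d/2}\Big\{\frac1\rho\int_0^\rho\phi(y-z)\,dy\Big\}^{1/2}dz .\tag{16}$$

For any direction $h$, Cauchy–Schwarz on each window gives

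$$E(Zh)\le aH(t)+\sum_{j=1}^M\sqrt{v\rho w}\,\big(E[h^21\{U\in\Omega_j\}]\big)^{1/2}.$$

By (13),

$$E[h^21\{U\in\Omega_j\}]\le(1+o(1))\,w\,E_{r(jd)}h^2/\phi(\rho).$$

Applying Lemma 5 to nearly optimal directions, we obtain

$$\limsup\frac{\nu_Y}{w}\le\max_{|\gamma|\le1}\Big\{a\gamma+\kappa\sqrt{\frac{\phi(0)}{\phi(\rho)}}\sqrt{1-\gamma^2}\Big\}=\Big\{a^2+\kappa^2\frac{\phi(0)}{\phi(\rho)}\Big\}^{1/2}.\tag{17}$$

Now let $M,d\to\infty$, so that $\rho\to0$. Since $\sqrt{\phi(0)}\int\sqrt\phi=\sqrt2$, the bound (16) has lower limit at least $ac+\sqrt2\kappa$. The bound (17) tends to $\sqrt{a^2+\kappa^2}$. By the choice of $\kappa$,

$$\frac{(ac+\sqrt2\kappa)^2}{a^2+\kappa^2}=c^2+2 .$$

Finally, $\nu_X/w\le\sqrt{e\eta/\{t(1-t)\}}$, which vanishes as $\eta\to0$ because $t\to1-\delta$. ∎

**Proof of Theorem 4.** For any function $g$ of bounded variation, Minkowski's integral inequality and Lemma 2(i) give

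$$\frac1n\sum_r\operatorname{sd}_r g(U)\le\frac1n\int\sum_rb_r\,|dg|\le\sqrt{\frac e{4n}}\int|dg|,\tag{18}$$

where $\operatorname{sd}_r$ is the standard deviation in stratum $r$.

(i) Take $h=\{Z-\mu(U)\}/\tau(U)$ where $\tau(U)>0$, and $h=0$ elsewhere. Then $k=0$, so $\|h\|\le1$ by (6). Hence $\nu\ge\bar\tau$.

Conversely, $\sigma_r\le(E_r\tau^2)^{1/2}+\operatorname{sd}_r\mu(U)$, and the average of the last term tends to zero by (18). The seminorm $g\mapsto n^{-1}\sum_r(E_rg^2)^{1/2}$ is bounded by the $L^2(0,1)$ norm. It converges to $\int|g|$ for continuous $g$, and hence for all $g\in L^2$. Thus $\limsup\bar\sigma\le\bar\tau$, and (4) completes the proof.

(ii) In the diseased group, $\mu=F\circ G^{-1}$ is absolutely continuous. Put $p_r=r/(n+1)$. For continuously differentiable $g$, Taylor's formula and $E_r(U-p_r)^4=O(n^{-2})$ give

$$\sqrt n\operatorname{sd}_rg(U)=|g'(p_r)|\sqrt{p_r(1-p_r)}+o(1)$$

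uniformly in $r$. Approximating $\mu'$ in $L^1$ by continuous functions and using (18), we get

$$\sqrt n\,\bar\sigma_Y\to\int\sqrt{u(1-u)}\,d\mu(u)=\int\sqrt{G(1-G)}\,dF .$$

For the matching lower bound, take $H(u)=\min\{\sqrt{u(1-u)},Mu,M(1-u)\}$ and $h=-H'(U)$. Lemma 1, (9) and (10) give $\|h\|^2\le M^2+n+1$. Hence $\liminf\sqrt n\,\nu_Y\ge\int H\,d\mu$, and we let $M\to\infty$. The other group is handled in the same way. ∎

**Proof of Theorem 5.** All bounds below are uniform over populations with $V=V_{MW}$ bounded away from zero. Let $\widehat\sigma_j^2$ be the empirical variance of the $\widehat V_{ji}$ in stratum $j$, with divisor $N_j$.

In both stages, the estimated distribution functions have uniform error $O_p(N_0^{-1/2})$. The sample standard deviation of at least $N_0$ independent, identically distributed variables in $[0,1]$ also has error $O_p(N_0^{-1/2})$. Hence $\widetilde\sigma_j$ and $\widehat\sigma_j$ both equal $\sigma_j+O_p(N^{-1/3})$. It follows that $\omega_j\sigma_j$ and $\omega_j\widehat\sigma_j$ both equal $\sqrt V N_j/N+O_p(N^{-1/3})$. Since $N_j/N\ge N^{-1/3}$, squaring and summing gives

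$$N\sum_j\frac{\omega_j^2\sigma_j^2}{N_j}=V+o_p(1),\qquad N\widehat\Sigma=V+o_p(1),\quad\text{where }\widehat\Sigma=\sum_j\frac{\omega_j^2\widehat\sigma_j^2}{N_j}.$$

Condition on the pilot. Consistency of the rankings makes $\widehat\delta$ unbiased. Its Hoeffding decomposition has a linear part of variance $\sum_j\omega_j^2\sigma_j^2/N_j$ and a remainder of variance $O(N_0^{-2})=o(1/N)$. The linear summands are independent and bounded by $1/N_0=o(N^{-1/2})$. Lindeberg's theorem gives

$$(\widehat\delta-\delta)/\sqrt{\widehat\Sigma}\xrightarrow{D}N(0,1).\tag{19}$$

Write $N_jp_{ji}=1+x_{ji}$ and $\Delta=\theta-\widehat\delta$, and let $\bar V_j$ be the mean of the $\widehat V_{ji}$ in stratum $j$. Since $\sum_j\omega_j\bar V_j=2\widehat\delta$, the value $l(\theta)$ is the infimum of $2\sum\{x_{ji}-\log(1+x_{ji})\}$ subject to

$$\sum_ix_{ji}=0\ \text{ for all }j,\qquad\sum_{j,i}\frac{\omega_j}{N_j}x_{ji}(\widehat V_{ji}-\bar V_j)=\Delta .$$

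The point

$$y_{ji}=\frac{\Delta\,\omega_j(\widehat V_{ji}-\bar V_j)}{N_j\widehat\Sigma}$$

satisfies these constraints. Every feasible $x$ has $\sum x_{ji}y_{ji}=\sum y_{ji}^2=\Delta^2/\widehat\Sigma$. For fixed $M$, uniformly in $|\Delta|\le M/\sqrt N$, we have $\max|y_{ji}|=O_p(\sqrt N/N_0)=o_p(1)$.

Evaluating the objective at $y$ bounds $l(\theta)$ from above. The inequality

$$x-\log(1+x)\ge xy+y+\log(1-y)\qquad(x>-1,\ y<1)$$

bounds it from below. Together they give

$$l(\theta)=\{1+o_p(1)\}\,(\theta-\widehat\delta)^2/\widehat\Sigma$$

uniformly on that range. The chi-square limit follows from (19). Since $l$ is convex, the same expansion locates the endpoints of (1) at $\widehat\delta\pm z_{\alpha/2}\sqrt{V/N}+o_p(N^{-1/2})$. ∎
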